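# Bilevel Coreset Selection in Continual Learning: From Stationary Points to Global Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset is a small weighted subset of the data on which training gives nearly the same model as training on everything. Several rehearsal methods for continual learning pick such a subset from each mini-batch through a cardinality-constrained bilevel problem. This problem is NP-hard, and the analyses of its continuous relaxations establish stationarity, which does not compare the selected set with the best one. We prove that on a random mini-batch from any distribution, local optimization competes with the global optimum.

We introduce a formulation that charges each example a random linear price. For smooth, strongly convex losses, with high probability every approximate first-order stationary point uses at most $K$ of the $n$ examples. Up to an arbitrarily small additive term, its excess loss is at most $\tilde O(n/K)$ times that of the best coreset of size $\tilde\Omega(K)$. The hidden factors are logarithms and a power of the condition number, and they do not depend on the model dimension. We prove a similar guarantee for every local minimum of the smoothed top-$K$ objective of Hao, Ji and Liu, and show that it fails without the smoothing. Both guarantees rest on a distribution-free lower bound for all small coresets of a random batch.

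## 1 Introduction

A model trained on a sequence of tasks tends to lose what it learned on the early ones. Rehearsal methods limit this forgetting by replaying a small buffer of past examples, so much depends on which examples are kept.

Borsos et al. [2] cast the choice as a bilevel problem. The lower level trains on at most $K$ weighted examples, and the upper level measures the loss of the resulting model on all examples. They solve it greedily, and Zhou et al. [3] relax it with Bernoulli variables. Hao, Ji and Liu [1] optimize over the simplex with a Gaussian-smoothed top-$K$ regularizer. Their method, BCSR, runs on each incoming mini-batch and provably reaches a stationary point. This leaves open the question behind these relaxations: *does the point found describe a small coreset, and how does it compare with the best one?*

There are two obstacles. First, stationarity can be uninformative. The uniform weight vector, where BCSR starts, is an exact stationary point of its objective and singles out no example. Second, the global optimum is hard to bound from below. An adversarial batch may hide a few examples that reproduce the full model exactly, and detecting them is NP-hard.

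We address both through the covariance of the per-example gradients at the optimum. Let $\tau_s$ be the sum of its eigenvalues after the $s$ largest. Ignoring conditioning, logarithms and an additive precision term, we show

$$\text{excess loss at every stationary point}\lesssim\frac{\tau_{\tilde\Omega(K)}}{K},\qquad \text{excess loss of every coreset of size }K'\gtrsim\frac{\tau_{\tilde O(K')}}{n}.$$

Our contributions are the following.

- We propose *Bilevel Coreset Selection via Pricing* (BCSP), whose regularizer is linear and is drawn once. On any batch, with high probability, all its approximate stationary points are exactly $K$-sparse and obey the first bound (Theorem 1). No rounding or escape from saddle points is needed.
- We prove the second bound for random batches, with no assumption on the shape of the data distribution (Theorem 2). Projected hypergradient descent is therefore a bicriteria approximation algorithm for the original combinatorial problem (Corollary 1).
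- We show that, with smoothing width $2/K$ and a suitable regularization weight, every local minimum of the BCSR objective is $K$-sparse and competes with the global optimum (Theorem 3). The smoothing was introduced in [1] to make the objective differentiable, but it also removes bad local minima (Proposition 1).

## 2 Related Work

**Continual Learning.** Replay buffers have been built by gradient similarity [4], gradient approximation [5] and bilevel optimization [1, 2, 3]. We analyze selection on one mini-batch, the step repeated throughout the stream in [1].

**Coreset Selection.** The greedy method of [2] has an $O(1/K)$ guarantee under the extra hypothesis that the upper objective is convex in the weights. The closest result to our upper bound is due to Hayakawa, Oberhauser and Lyons [6]. They use Carathéodory recombination to build positively weighted kernel quadratures whose error is governed by a spectral tail. We do not claim the existence of weights with spectral accuracy as new. Our results are that all stationary points of a nonconvex bilevel objective have such accuracy, and that on random batches no small coreset is much better. Spectral bounds also give hereditary guarantees in $\ell_2$ discrepancy [7], where the benchmark is the hardest sub-instance. Our benchmark is the optimum of the batch itself. Recent work studies the statistical limits of subset selection for population risk [8] and for estimation [9].

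**Bilevel Optimization.** Convergence to stationary points is well understood for strongly convex lower levels [1, 10, 11]. We work in that setting and study the points to which these solvers converge.

**Sparsity from Concavity and Randomness.** Second-order conditions are known to force sparsity under folded concave penalties [12]. Random linear objectives produce many tight constraints in discrepancy theory [13], and random $\ell_1$ weights appear in the randomized lasso [14]. Our proofs also use memoryless exponential shifts [15], Maurey's sampling argument [16], perceptron-type covers [17] and the counting argument of sample compression [18].

## 3 New Bilevel Formulation for Coreset Selection

A mini-batch consists of losses $\ell_1,\dots,\ell_n:\mathbb R^d\to\mathbb R$, with $n\ge2$. Let $\Delta$ be the probability simplex, $u$ the uniform vector and $F=\frac1n\sum_i\ell_i$. Define

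$$\theta(w)=\arg\min_\theta\sum_iw_i\ell_i(\theta),\qquad \theta^*=\theta(u),\qquad \mathcal E(w)=F(\theta(w))-F(\theta^*).$$

The cardinality-constrained problem has optimal value

$$\mathrm{OPT}_K=\min\{\mathcal E(w):w\in\Delta,\ \|w\|_0\le K\}.\tag{1}$$

It is NP-hard even for $\ell_i=\frac12\|\theta-x_i\|^2$. If the $x_i$ are indicators of triples that cover each of $d$ elements three times, then $\mathrm{OPT}_{d/3}=0$ exactly when an exact cover exists, which is NP-complete to decide [19].

We use per-example versions of the assumptions in [1].

**Assumption 1.** Each $\ell_i$ is $\mu$-strongly convex, with $L$-Lipschitz gradient and $\rho$-Lipschitz Hessian. Moreover, $\|\nabla\ell_i(\theta(w))\|\le M$ for all $i$ and all $w\in\Delta$.

Write $\kappa=(L+\rho M/\mu)/\mu$. Since the weights sum to one, a shared term such as weight decay or the loss on the existing buffer can be included in every $\ell_i$.

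Let $g_i=\nabla\ell_i(\theta^*)$, and define

$$\tau_s=\min_{\dim V\le s}\ \frac1n\sum_i\operatorname{dist}(g_i,V)^2,$$

where $V$ ranges over linear subspaces. This is the eigenvalue tail of $\frac1n\sum_i g_ig_i^\top$. Fix a precision $\omega\in(0,M^2]$ and put $h=2\log(nM^2/\omega)$. For example, $\omega=M^2n^{-10}$ gives $h=O(\log n)$.

Given scales $a_i>0$ and a weight $\lambda>0$, draw independent standard exponential variables $z_i$. The BCSP problem is

$$\min_{w\in\Delta}\ \psi(w)=\mathcal E(w)+\sum_ic_iw_i,\qquad c_i=\lambda a_i\Big(2-\frac{z_i}{h}\Big).\tag{2}$$

We call $w\in\Delta$ *$\epsilon$-stationary* if there are $\nu\in\mathbb R$ and $e\in\mathbb R^n$ with $\|e\|\le\epsilon$ such that

$$\partial_i\psi(w)+e_i\ge\nu\quad\text{for all }i,\quad\text{with equality whenever }w_i>0.\tag{3}$$

**Discussion and Comparison with Prior Works.** Up to a constant shift and a rescaling of $\lambda$, the BCSR objective is

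$$\phi(w)=\mathcal E(w)-\lambda T(w),\qquad T(w)=\mathbb E\sum_{j=1}^K(w+\delta Z)_{[j]}.\tag{4}$$

Here $x_{[j]}$ is the $j$-th largest entry of $x$, and we take $Z\sim\mathcal N(0,I_n)$. BCSR promotes sparsity through curvature, which first-order conditions do not detect. In BCSP, an example has positive weight only if its marginal benefit matches its price, up to a common offset. We show that the possible benefit vectors form a set of small metric entropy, so they cannot match many independent prices at once.

Unlike the procedure in [1], we keep the weights of the selected examples, as problem (1) does.

## 4 Algorithm Design

For $w\in\Delta$ and $\theta=\theta(w)$, let $H=\sum_iw_i\nabla^2\ell_i(\theta)$ and $p=H^{-1}\nabla F(\theta)$. Implicit differentiation gives the hypergradient

$$\partial_i\mathcal E(w)=-\langle p,\nabla\ell_i(\theta)\rangle.\tag{5}$$

Algorithm 1 applies projected gradient descent to (2). The constants $C_1$ and $c_\star$ are those of Theorem 1.

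> **Algorithm 1: Bilevel Coreset Selection via Pricing**
>
> **Input:** a mini-batch, a budget $K$ and a precision $\omega$.
>
> 1. Set $s=\lfloor c_\star K/h\rfloor$. Compute the $g_i$ and a subspace $V$ attaining $\tau_s$.
> 2. Set $b=\sqrt{\tau_s+\omega}$, $a_i=b+\operatorname{dist}(g_i,V)$ and $\lambda=C_1\kappa^5h^3b/(\mu K)$. Draw the prices in (2).
> 3. Set $\beta=\mu/(3n\kappa M^2)$, $\epsilon=\lambda b/(40h)$ and $w^0=u$.
> 4. Iterate $w^{j+1}=\mathcal P_\Delta(w^j-\beta\nabla\psi(w^j))$ until $\|w^{j+1}-w^j\|\le\beta\epsilon/2$.
> 5. Return the support of $w^{j+1}$ with its weights.

The guarantees below concern all $\epsilon$-stationary points, so line 4 may be replaced by any solver that finds one, from any initialization.

## 5 Theoretical Analysis

Assumption 1 is in force throughout. For random batches it is assumed to hold almost surely. Constants called absolute do not depend on any problem parameter.

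**Theorem 1 (All stationary points are good coresets).** *There are absolute constants $C_1,c_\star>0$ with the following property. Fix any batch, let $C_1\kappa^8h^3\le K\le n$, and put $s=\lfloor c_\star K/h\rfloor$. Let $V$ be a subspace of dimension at most $s$, and suppose that*

$$b\ge\sqrt\omega,\qquad a_i\ge\max\{b,\operatorname{dist}(g_i,V)\},\qquad\frac1n\sum_ia_i\le2b,\qquad\lambda\ge\frac{C_1\kappa^5h^3b}{\mu K}.$$

*With probability at least $1-2/n$ over the prices, every $\epsilon$-stationary point of (2) with $\epsilon\le\lambda b/(40h)$ satisfies*

$$\|w\|_0\le K\qquad\text{and}\qquad\mathcal E(w)\le3\kappa\lambda b.$$

With the choices in Algorithm 1, the excess loss is $O(\kappa^6h^3(\tau_s+\omega)/(\mu K))$. If the eigenvalues decay as $j^{-\alpha}$ with $\alpha>1$, this is $\tilde O(K^{-\alpha})$ for sufficiently small inverse-polynomial $\omega$. One may also take all $a_i=b$, provided that the $g_i$ lie within distance $b$ of some $s$-dimensional subspace. The prices are then i.i.d., and the subspace need not be known.

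Call a batch *random* if it is the first half of an exchangeable sequence of $2n$ losses. This covers i.i.d. sampling from any distribution. It also covers sampling without replacement from any fixed dataset with at least $2n$ examples.

**Theorem 2 (No coreset of a random batch is much better).** *There is an absolute constant $C_2$ such that, for integers $K'\ge1$ and $s\ge C_2K'h$, a random batch satisfies*

$$\tau_s\le100\kappa^2\big(\mu n\,\mathrm{OPT}_{K'}+\omega\big)$$

*with probability at least $1-1/n$.*

The next result treats the objective of [1].

**Theorem 3 (Local minima of BCSR).** *There is an absolute constant $C_3$ with the following property. Fix any batch, and let $K\le n/2$, $K^2\ge C_3\kappa^4n$ and $\delta=2/K$. Suppose that $\lambda>0$ and*

$$\lambda\ge C_3\frac{\kappa n^2\tau_{\lfloor K/8\rfloor}}{\mu K^3}.$$

*Then every stationary point of $\phi$ on $\Delta$ has $\mathcal E(w)\le\kappa\lambda/2$, and every local minimum has at most $K$ nonzero entries.*

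Combining the theorems gives our main guarantee.

**Corollary 1 (Comparison with the global optimum).** *There are absolute constants $C,c>0$ such that the following hold for a random batch.*

*(a) Let $K$ be as in Theorem 1. With probability at least $1-3/n$, Algorithm 1 stops within $O(nKM^2/(\tau_s+\omega))$ iterations. Its output, like every other $\epsilon$-stationary point, is $K$-sparse and satisfies*

$$\mathcal E(w)\le C\kappa^8h^3\,\frac nK\Big(\mathrm{OPT}_{K'}+\frac{\omega}{\mu n}\Big)\qquad\text{for }1\le K'\le cK/h^2.$$

*(b) Let $K$ and $\delta$ be as in Theorem 3, and set $\lambda=C_3\kappa n^2(\tau_{\lfloor K/8\rfloor}+\omega)/(\mu K^3)$. With probability at least $1-1/n$, every local minimum of the BCSR objective is $K$-sparse and satisfies*

$$\mathcal E(w)\le C\kappa^4\Big(\frac nK\Big)^3\Big(\mathrm{OPT}_{K'}+\frac{\omega}{\mu n}\Big)\qquad\text{for }1\le K'\le cK/h.$$

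Suppose that $\kappa$ is bounded and a fixed fraction of each batch is kept (the main experiments in [1] keep one fifth). Part (b) is then a constant-factor approximation with a logarithmic overhead in size.

Since nothing depends on $d$, one can also select for the total excess loss over $m$ candidate future tasks. Stack $m$ copies of $\theta$, and add the loss of one task to each copy as a shared term. If each copy satisfies Assumption 1, so does the stacked problem, with $M$ replaced by $\sqrt mM$.

Neither local minimality nor smoothing can be dropped from Theorem 3.

**Proposition 1.** *(a) For every batch and every $\delta>0$, the uniform vector is stationary for $\phi$.*

*(b) Let $\ell_i=\frac12(\theta-x_i)^2$ with $x_i\in\{\pm1\}$, where at least $K$ points are positive and at least one is negative. Let $\bar x$ be their mean. Then $\mathrm{OPT}_2=\tau_1=0$. Yet for $\delta=0$ and every $\lambda>0$, some local minimum of $\phi$ either has more than $K$ nonzero entries or has excess loss $\frac12(1-\bar x)^2$.*

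Three examples with $\ell_i=\frac12\|\theta-x_i\|^2$ show the limits of spectral bounds.

- For orthonormal points together with their mean, $\mathrm{OPT}_1=0$ while $\tau_s=\Theta(1)$ for $s\le n/4$. Theorem 2 therefore needs randomness.
- For random basis vectors in very high dimension, with high probability $\tau_s=\Theta(1)$ in the same range and $\mathrm{OPT}_K=\frac12(\frac1K-\frac1n)$.
- If each of those vectors is replaced by zero with probability $1/2$, then $\tau_s$ keeps its order, but $\mathrm{OPT}_1\le\frac1{2n}$.

By the last two examples, the order of $\tau_s$ cannot determine the optimum more closely than a factor of order $n/K$.

## 6 Conclusion

On random mini-batches, bilevel coreset selection can be approximated by local optimization, whatever the data distribution. With random prices, first-order stationarity suffices. With the smoothed top-$K$ regularizer, local minimality suffices.

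The guarantees have limits. Like the theory in [1], they assume a strongly convex lower level. They concern weighted coresets of one batch, and they compare with a budget smaller by logarithmic factors. The constants are large, so the budgets $K=10$ and $K=20$ of the main experiments in [1] lie outside the proven range. We report no experiments. We have not determined whether an efficient method can beat the ratio $n/K$.

## A Proof of Theorem 1

The basic properties of $\mathcal E$ are collected in Lemma 3 (Appendix E). We also use two standard facts.

- A ball of radius $R$ in dimension $s$ has an $\eta$-net of size at most $(1+2R/\eta)^s$.
- A convex combination of vectors of norm at most $R$ lies within $R/\sqrt s$ of an average of $s$ of them, with repetitions allowed. This is Maurey's argument: sample the $s$ vectors independently and compute the variance.

Set

$$P=\sqrt{5\lambda b/\mu},\qquad\gamma=\frac{\lambda}{40h},\qquad\zeta=\frac1{2200\kappa^{5/2}h}.$$

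Then $\epsilon\le b\gamma=\mu P^2/(200h)$. We fix $c_\star$ in Step 2 and take $C_1$ large in terms of $c_\star$. The hypotheses on $K$ and $\lambda$ then give $s\ge c_\star K/(2h)$ and

$$\frac{P^2}{\gamma^2}=\frac{8000h^2b}{\mu\lambda}\le s,\qquad\frac{5b}{\sqrt s}\le\zeta\mu P,\qquad\sqrt{\frac{2\kappa^3}{s}}\le\zeta.\tag{6}$$

The middle inequality is equivalent to $\lambda\ge5b/(\mu\zeta^2s)$.

**Step 1: stationary points have small loss.** With probability at least $1-ne^{-h}\ge1-1/n$, all $z_i\le h$, and hence $\lambda a_i\le c_i\le2\lambda a_i$. Assume this event, and let $w,e,\nu$ satisfy (3).

Put $Q=p^\top Hp$. Average (3) against $w$ and against $u$. By Lemma 3(b),

$$\nu=\langle c+e,w\rangle\le-Q+\langle c+e,u\rangle.$$

Thus $Q+\lambda\sum_iw_ia_i\le4\lambda b+2\epsilon\le5\lambda b$. Lemma 3(b) now gives $\mathcal E(w)\le3\kappa\lambda b$ and

$$\|p\|\le P,\qquad\|\theta-\theta^*\|\le\sqrt\kappa P,\qquad\sum_iw_ia_i\le5b,\qquad0\le\nu\le5\lambda b.\tag{7}$$

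**Step 2: there are few possible benefit vectors.** Define $S_i=\langle p,\nabla\ell_i(\theta)\rangle+\nu-e_i$. Condition (3) says that $c_i\ge S_i$, with equality on the support of $w$.

We construct a family $\mathcal S$, independent of the prices and of size at most $2^K$, such that every such $S$ has some $\tilde S\in\mathcal S$ with

$$|S_i-\tilde S_i|\le5\gamma a_i\quad\text{for all }i.\tag{8}$$

Let $\Pi$ be the orthogonal projection onto $V$. Write $g_i=\Pi g_i+r_iq_i$, where $r_i=\operatorname{dist}(g_i,V)\le a_i$ and $q_i$ is a unit vector or zero. Then

$$S_i=\langle\Pi p,g_i\rangle+r_i\langle p,q_i\rangle+\nu-e_i+\langle p,\nabla\ell_i(\theta)-g_i\rangle.$$

We approximate each of the five terms within $\gamma a_i$.

*First term.* Replace $\Pi p$ by a point of a $(b\gamma/M)$-net of the radius-$P$ ball in $V$. By (6), there are at most $(1+2\sqrt sM/b)^s$ choices.

*Second term.* Start from $p'=0$. While some $i$ has $|\langle p-p',q_i\rangle|>\gamma$, add $\pm\gamma q_i$ to $p'$, using the sign of that inner product. Each update lowers $\|p-p'\|^2$ by more than $\gamma^2$, so there are at most $s$ updates. The final $p'$ has at most $(2n+1)^s$ possible values, and $r_i\langle p',q_i\rangle$ is accurate enough.

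*Third and fourth terms.* Round $\nu$ down to a multiple of $b\gamma$, which leaves at most $200h+1$ choices. Replace $e_i$ by zero.

*Fifth term.* Let $y=\sum_iw_ig_i$. Since $\sum_iw_i\nabla\ell_i(\theta)=0$,

$$y=-\sum_iw_i(\nabla\ell_i(\theta)-g_i),\qquad\|y\|\le\kappa^{3/2}\mu P.$$

By (6), a net of size at most $(1+2\sqrt s)^s$ approximates $\Pi y$ within $\zeta\mu P$. By (7), the remainder $\sum_iw_ir_iq_i$ lies in the convex hull of zero and the vectors $5bq_i$. Maurey's argument and (6) approximate it within $\zeta\mu P$, with at most $(n+1)^s$ choices. Adding the two approximations gives $\tilde y$ with $\|\tilde y-y\|\le2\zeta\mu P$.

Next apply Maurey's argument to the pairs $(\nabla\ell_i(\theta)-g_i,\nabla^2\ell_i(\theta)p)$, whose norms are at most $\sqrt{2\kappa^3}\mu P$. It gives $\tilde w\in\Delta$, one of at most $n^s$ vectors, such that

$$\Big\|\sum_i(\tilde w_i-w_i)(\nabla\ell_i(\theta)-g_i)\Big\|\le\zeta\mu P,\qquad\Big\|\sum_i(\tilde w_i-w_i)\nabla^2\ell_i(\theta)p\Big\|\le\zeta\mu P.$$

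From $(\tilde w,\tilde y)$ alone, define

$$\tilde\theta=\arg\min_x\Big\{\sum_i\tilde w_i\big(\ell_i(x)-\langle g_i,x\rangle\big)+\langle\tilde y,x\rangle\Big\},\qquad\tilde H=\sum_i\tilde w_i\nabla^2\ell_i(\tilde\theta),\qquad\tilde p=\tilde H^{-1}\nabla F(\tilde\theta).$$

The function minimized here is $\mu$-strongly convex, and its gradient at $\theta$ has norm at most $3\zeta\mu P$. Hence $\|\tilde\theta-\theta\|\le3\zeta P$. Using $Hp=\nabla F(\theta)$ and $\|p\|\le M/\mu$, we get

$$\|\tilde H(p-\tilde p)\|\le(\rho M/\mu+L)\|\tilde\theta-\theta\|+\zeta\mu P\le4\kappa\mu\zeta P.$$

So $\|p-\tilde p\|\le4\kappa\zeta P$. Also $\|\tilde\theta-\theta^*\|\le2\sqrt\kappa P$. Therefore

$$\big|\langle p,\nabla\ell_i(\theta)-g_i\rangle-\langle\tilde p,\nabla\ell_i(\tilde\theta)-g_i\rangle\big|\le3L\zeta P^2+8\kappa^{3/2}L\zeta P^2\le11\kappa^{5/2}\zeta\mu P^2=b\gamma.$$

This proves (8). Since $s\le n\le e^{h/2}$ and $M/b\le e^{h/4}$, the total number of choices is at most $e^{C'sh}$ for an absolute constant $C'$. Choosing $c_\star\le\min\{1,(\log2)/C'\}$ gives $|\mathcal S|\le2^K$.

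**Step 3: a fixed benefit vector rarely matches many prices.** For $\tilde S\in\mathcal S$, put $t_i=h(2-\tilde S_i/(\lambda a_i))$. Suppose that a stationary point represented by $\tilde S$ has more than $K$ nonzero entries. Since $5\gamma h/\lambda=1/8$, (8) implies

$$z_i\le t_i+\tfrac18\ \text{ for all }i,\qquad z_i\ge t_i-\tfrac18\ \text{ for at least }K\text{ indices}.\tag{9}$$

We bound the unconditional probability of (9). Let $Y_i$ equal $1$, $4$ or $0$ according as $z_i$ lies below, inside or above the interval $[t_i-\frac18,t_i+\frac18]$. By memorylessness,

$$\Pr\big(z_i\le t_i+\tfrac18\mid z_i\ge t_i-\tfrac18\big)\le1-e^{-1/4}\le\tfrac14.$$

Hence $\mathbb EY_i\le1$. Event (9) forces $\prod_iY_i\ge4^K$, so by independence and Markov's inequality it has probability at most $4^{-K}$.

A union bound over $\mathcal S$ gives failure probability at most $2^{-K}\le1/n$. Together with Step 1, this proves the theorem. ∎

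## B Proof of Theorem 2

We use the following small-ball estimate [20, Corollary 2.4]. For a fixed nonzero matrix $A$, a fixed vector $y$ and a vector $\xi$ of independent uniform signs,

$$\Pr\big(\|A\xi-y\|<\tfrac12\|A\|_F\big)\le2\exp\big(-c'\|A\|_F^2/\|A\|^2\big),\tag{10}$$

where $c'>0$ is absolute. Let $D_r(X)$ be the Frobenius distance from $X$ to the matrices of rank at most $r$.

**Lemma 1.** *Let $x_1,\dots,x_{2m}$ be exchangeable random vectors, let $y$ be fixed, and let $r\ge1$. Then*

$$\Pr\Big(\Big\|\sum_{i\le m}x_i-y\Big\|<\tfrac14D_r([x_1,\dots,x_m])\Big)\le2(2m+1)e^{-c'r}.$$

*Proof.* By exchangeability, we may replace the first $m$ indices by a uniformly random $m$-subset $J$ of $[2m]$. Condition on $X=[x_1,\dots,x_{2m}]$. Deleting columns cannot increase $D_r$, so the event implies

$$\Big\|\sum_{i\in J}x_i-y\Big\|<\tfrac14D_r(X).$$

If $D_r(X)=0$, this is impossible. Assume $D_r(X)>0$.

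The indicator of $J$ has the law of $(\mathbf 1+\xi)/2$ conditioned on $\sum_i\xi_i=0$, an event of probability at least $1/(2m+1)$. With $y'=2y-X\mathbf 1$, it therefore suffices to show

$$\Pr\big(\|X\xi-y'\|<\tfrac12D_r(X)\big)\le2e^{-c'r}.$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $X$. Let $W$ scale the $j$-th left singular direction by $\sigma_r/\sigma_j$ for $j\le r$, and act as the identity on the orthogonal complement. Then

$$\|W\|\le1,\qquad\|WX\|=\sigma_r,\qquad\|WX\|_F^2=r\sigma_r^2+D_r(X)^2.$$

Applying (10) to $WX$ and $Wy'$ finishes the proof. ∎

To prove the theorem, we may assume $s<n$, since otherwise $\tau_s=0$. Let $r=s-K'$ and $q=\lceil n^2M/\sqrt\omega\rceil$. Let $\mathcal W$ be the set of $K'$-sparse vectors in $\Delta$ whose entries are multiples of $1/q$. This set is deterministic, and

$$|\mathcal W|\le(n(q+1))^{K'}=e^{O(K'h)}.$$

Fix $\tilde w\in\mathcal W$ with support $I$, and condition on $(\ell_i)_{i\in I}$. Then $\tilde\theta=\theta(\tilde w)$ is fixed. The gradients at $\tilde\theta$ of the other $2n-|I|$ losses remain exchangeable. Apply Lemma 1 with $m=n-|I|$ and $y=-\sum_{i\in I}\nabla\ell_i(\tilde\theta)$, and take a union bound over $\mathcal W$. If $C_2$ is large, then with probability at least $1-1/n$, every $\tilde w\in\mathcal W$ satisfies

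$$D_r\big([\nabla\ell_i(\tilde\theta)]_{i\in[n]\setminus I}\big)\le4n\|\nabla F(\tilde\theta)\|\le4nL\|\tilde\theta-\theta^*\|.$$

Restoring the columns in $I$ costs at most $K'$ in rank. Replacing $\tilde\theta$ by $\theta^*$ changes the matrix by at most $\sqrt nL\|\tilde\theta-\theta^*\|$ in Frobenius norm. Hence

$$\sqrt{n\tau_s}=D_s([g_1,\dots,g_n])\le5nL\|\tilde\theta-\theta^*\|.\tag{11}$$

Let $w$ attain $\mathrm{OPT}_{K'}$. Rounding within its support gives $\tilde w\in\mathcal W$ with $\|w-\tilde w\|_1\le K'/q$. By Lemma 3(a) and strong convexity of $F$,

$$\|\tilde\theta-\theta^*\|\le\frac{\sqrt\omega}{\mu n}+\sqrt{\frac{2\,\mathrm{OPT}_{K'}}\mu}.$$

Substituting in (11) and squaring gives

$$\tau_s\le25nL^2\Big(\frac{2\omega}{\mu^2n^2}+\frac{4\,\mathrm{OPT}_{K'}}\mu\Big)\le100\kappa^2(\mu n\,\mathrm{OPT}_{K'}+\omega).\qquad∎$$

## C Proof of Theorem 3

The function $T$ is smooth, because it is a Gaussian convolution of a Lipschitz function. Its derivative $\partial_iT(w)$ is the probability that coordinate $i$ is among the $K$ largest in $w+\delta Z$. We first show that $T$ is uniformly curved along the coordinates of small weight.

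**Lemma 2.** *Let $8\le K\le n/2$, $\delta=2/K$ and $w\in\Delta$. If $v$ sums to zero and is supported on $J=\{i:w_i\le\delta\}$, then*

$$v^\top\nabla^2T(w)v\ge c_0\frac{K^2}{n}\|v\|^2$$

*for an absolute constant $c_0>0$.*

*Proof.* Put $m=w/\delta$ and $X=m+Z$, so that $\sum_lm_l=K/2$. Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. For $i\ne j$, let $N(t)$ count the indices $l\notin\{i,j\}$ with $X_l>t$. Conditioning on $X_i=t$ gives

$$\partial_iT=\int\varphi(t-m_i)\Big[\Pr(N(t)\le K-1)-\bar\Phi(t-m_j)\Pr(N(t)=K-1)\Big]dt.$$

Thus $\partial_j\partial_iT=-A_{ij}/\delta$, where

$$A_{ij}=\int\varphi(t-m_i)\varphi(t-m_j)\Pr(N(t)=K-1)\,dt\ge0.$$

Adding a constant to all coordinates leaves $\nabla T$ unchanged, so the rows of $\nabla^2T$ sum to zero. Therefore

$$v^\top\nabla^2Tv=\frac1\delta\sum_{i<j}A_{ij}(v_i-v_j)^2.\tag{12}$$

Fix distinct $i,j\in J$, and let $Y$ be the $(K-1)$-th largest of the other $X_l$. The hazard rate $\chi=\varphi/\bar\Phi$ is increasing, and all $m_l\ge0$. The density of $Y$ therefore satisfies

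$$f_Y(t)=\sum_{l\ne i,j}\chi(t-m_l)\Pr(X_l>t,\ N(t)=K-1)\le K\chi(t)\Pr(N(t)=K-1).$$

It follows that

$$A_{ij}\ge\frac1K\,\mathbb E\,\frac{\varphi(Y-m_i)\varphi(Y-m_j)}{\chi(Y)}.\tag{13}$$

Define $t_+$ by $\bar\Phi(t_+)=K/(10n)$. Since $\bar\Phi$ is $(2\pi)^{-1/2}$-Lipschitz, $\mathbb EN(t_+)\le K/10+K/5$. Markov's inequality gives $\Pr(Y>t_+)\le0.3K/(K-1)<0.35$.

If $Y\le-1$, then at least $n-K\ge n/2$ of the $X_l$ are at most $-1$. Each is so with probability at most $0.16$, whence $\Pr(Y\le-1)\le0.32$. Thus $Y\in[-1,t_+]$ with probability at least $1/4$.

On this event, $\varphi(Y-x)\ge e^{-3/2}\varphi(Y)$ for $x\in[0,1]$. The ratio in (13) is then at least

$$e^{-3}\varphi(Y)\bar\Phi(Y)\ge e^{-3}\chi(-1)\Big(\frac K{10n}\Big)^2.$$

So $A_{ij}$ is at least an absolute constant times $K/n^2$. Finally, $|J|\ge n-K/2\ge3n/4$, and the sum of $(v_i-v_j)^2$ over pairs in $J$ equals $|J|\|v\|^2$. The claim follows from (12). ∎

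Now let $w$ be stationary for $\phi$, so that $\langle\nabla\phi(w),u-w\rangle\ge0$. Since $\nabla T\in[0,1]^n$, Lemma 3(b) gives

$$Q\le\lambda\langle\nabla T(w),w-u\rangle\le\lambda.$$

Hence $\mathcal E(w)\le\kappa\lambda/2$, $\|p\|^2\le\lambda/\mu$ and $\|\theta-\theta^*\|^2\le\kappa\lambda/\mu$.

Let $G$ and $B$ be the matrices in Lemma 3, and let $G^*=[g_1,\dots,g_n]$. Every column of $G-G^*$ and of $B$ has squared norm at most $\kappa^3\mu\lambda$.

Suppose that $\|w\|_0>K$. Fewer than $K/2$ entries exceed $\delta$, so $I=\{i:0<w_i\le\delta\}$ has more than $K/2$ elements. Let $V$ attain $\tau=\tau_{\lfloor K/8\rfloor}$. For large $C_3$ we have $K\ge8$. The subspace

$$U=\Big\{v:\operatorname{supp}v\subseteq I,\ \sum_iv_i=0,\ G^*v\perp V\Big\}$$

then has dimension at least $|I|-K/8-1\ge|I|/2$.

Average over an orthonormal basis of $U$. Only the components of the $g_i$ orthogonal to $V$ contribute to $G^*v$, so the mean of $\|G^*v\|^2$ is at most $n\tau/\dim U\le4n\tau/K$. The means of $\|(G-G^*)v\|^2$ and $\|Bv\|^2$ are each at most $2\kappa^3\mu\lambda$. Some unit vector $v\in U$ therefore satisfies

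$$\|Gv\|^2+\|Bv\|^2\le8n\tau/K+6\kappa^3\mu\lambda.$$

Both $w+tv$ and $w-tv$ are feasible for small $t$. By Lemmas 2 and 3(c),

$$\limsup_{t\to0}\frac{\phi(w+tv)+\phi(w-tv)-2\phi(w)}{t^2}\le\frac{16\kappa n\tau}{\mu K}+12\kappa^4\lambda-c_0\lambda\frac{K^2}n\le\Big(\frac{28}{C_3}-c_0\Big)\lambda\frac{K^2}n.$$

For $C_3>28/c_0$ the right side is negative, so $w$ is not a local minimum. ∎

## D Proofs of Corollary 1 and Proposition 1

**Proof of Corollary 1.** In Algorithm 1, $\frac1n\sum_ia_i\le b+\sqrt{\tau_s}\le2b$. Theorem 1 therefore applies conditionally on the batch. It gives $K$-sparsity and

$$\mathcal E(w)\le\frac{3C_1\kappa^6h^3(\tau_s+\omega)}{\mu K}.$$

For small $c$, Theorem 2 applies to this $s$ and the largest admissible $K'$, which gives the bound in (a). Smaller values of $K'$ only increase $\mathrm{OPT}_{K'}$. Part (b) follows in the same way from Theorem 3 and from Theorem 2 with $s=\lfloor K/8\rfloor$.

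It remains to analyze the iteration. By Lemma 3(d), $\nabla\psi$ is $1/\beta$-Lipschitz. The optimality condition of the projection shows that $w^{j+1}$ satisfies (3) with

$$e=\nabla\psi(w^j)-\nabla\psi(w^{j+1})+(w^{j+1}-w^j)/\beta.$$

Thus $\|e\|\le2\|w^{j+1}-w^j\|/\beta$, and the output is $\epsilon$-stationary.

Every earlier step lowers $\psi$ by at least $\|w^{j+1}-w^j\|^2/(2\beta)>\beta\epsilon^2/8$. On the event in Step 1 of Appendix A, $\psi\ge0$ and $\psi(u)\le4\lambda b$. The number of steps is therefore at most

$$1+\frac{32\lambda b}{\beta\epsilon^2}=O\Big(\frac{nKM^2}{b^2}\Big).\qquad∎$$

**Proof of Proposition 1.** (a) At $u$ we have $p=0$, so $\nabla\mathcal E(u)=0$. By symmetry, $\nabla T(u)$ is a constant vector.

(b) Here $\mathcal E(w)=\frac12(\sum_iw_ix_i-\bar x)^2$ on $\Delta$. One point of each sign suffices to reproduce $\bar x$, and $\tau_1=0$ because $d=1$.

Let $m=\min\{1,\bar x+\lambda/2\}$. Spread mass $(1+m)/2$ equally over a set $I$ of $K$ positive points. Spread mass $(1-m)/2$ equally over all negative points. Since $m>\bar x$, the weights in $I$ exceed $1/n$, and all others are below $1/n$. Near this point, $\phi$ therefore equals the convex function $\mathcal E(w)-\lambda\sum_{i\in I}w_i$.

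Put $t=m-\bar x\in(0,\lambda/2]$. Up to a common constant, the partial derivatives are $t-\lambda$ on $I$, $-t$ on the negative points and $t$ elsewhere. They attain their minimum on the whole support, because $t=\lambda/2$ whenever $m<1$. The point is thus a local minimum. If $m<1$, its support has more than $K$ elements. If $m=1$, its excess loss is $\frac12(1-\bar x)^2$. ∎

## E Properties of the Upper-Level Function

Fix $w\in\Delta$, with $\theta$, $H$ and $p$ as in Section 4. Let $G$ and $B$ have columns $\nabla\ell_i(\theta)$ and $\nabla^2\ell_i(\theta)p$, respectively, and let $Q=p^\top Hp$. Then $Gw=0$, $Gu=\nabla F(\theta)=Hp$ and $\|p\|\le M/\mu$.

**Lemma 3.** *Suppose that $w+v\in\Delta$.*

*(a) $\|\theta(w+v)-\theta\|\le\|Gv\|/\mu\le M\|v\|_1/\mu$.*

*(b) $\langle\nabla\mathcal E(w),w\rangle=0$ and $\langle\nabla\mathcal E(w),u\rangle=-Q$. Moreover,*

$$\|p\|^2\le Q/\mu,\qquad\|\theta-\theta^*\|^2\le\kappa Q/\mu,\qquad\mathcal E(w)\le\kappa Q/2.$$

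*(c) $\mathcal E(w+v)\le\mathcal E(w)+\langle\nabla\mathcal E(w),v\rangle+\frac\kappa\mu(\|Gv\|^2+\|Bv\|^2)$.*

*(d) $\nabla\mathcal E$ is $(3n\kappa M^2/\mu)$-Lipschitz on $\Delta$.*

*Proof.* (a) The function $\sum_i(w_i+v_i)\ell_i$ is $\mu$-strongly convex, and its gradient at $\theta$ is $Gv$.

(b) The identities follow from (5). Since $\mu I\preceq H\preceq LI$, we have $\mu\|p\|^2\le Q$ and $\|\nabla F(\theta)\|^2\le LQ$. Strong convexity of $F$ gives $\|\theta-\theta^*\|\le\|\nabla F(\theta)\|/\mu$ and $\mathcal E(w)\le\|\nabla F(\theta)\|^2/(2\mu)$.

(c) Let $x=\theta(w+v)-\theta$. Expanding the lower-level optimality condition gives

$$0=Gv+Hx+\sum_iv_i\nabla^2\ell_i(\theta)x+R,\qquad\|R\|\le\rho\|x\|^2/2.$$

Taking the inner product with $p$,

$$\langle\nabla F(\theta),x\rangle=\langle\nabla\mathcal E(w),v\rangle-\langle Bv,x\rangle-\langle p,R\rangle.$$

By smoothness of $F$ and part (a),

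$$\mathcal E(w+v)-\mathcal E(w)-\langle\nabla\mathcal E(w),v\rangle\le\|Bv\|\|x\|+\frac{\kappa\mu}2\|x\|^2\le\frac{\|Bv\|\|Gv\|}\mu+\frac{\kappa\|Gv\|^2}{2\mu}.$$

Since $\kappa\ge1$, this implies (c).

(d) Let $t=\|v\|_1$, and mark quantities at $w+v$ with a prime. Then $\|\theta'-\theta\|\le Mt/\mu$ and $\|H'-H\|\le(L+\rho M/\mu)t=\kappa\mu t$. From

$$H'(p-p')=(H'-H)p+\nabla F(\theta)-\nabla F(\theta')$$

we get $\|p-p'\|\le2\kappa Mt/\mu$. By (5), each partial derivative of $\mathcal E$ changes by at most $3\kappa M^2t/\mu$. Passing to Euclidean norms costs a factor $n$. ∎
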